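# Ultrametric and circuit facets of a binary formulation for the Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this work we consider the polytope of the Rural Postman Problem (RPP) in which each non-required edge has two binary variables, for its first and second traversals. The non-required edges are assumed to form a 3-edge connected graph. In the known facets, bounds apart, the two coefficients of an edge between required vertices always add up to 0 or 2. We ask which sums are possible. We prove that, in every facet other than a bound, these sums form an ultrametric on the connected components of the required graph. Conversely, every nonzero rational ultrametric on $k$ points occurs in some instance with exactly $k$ components.

We also identify two general sources of facets. Take a partition of the vertices into 3-edge connected parts, with no required edge between parts and with a 2-connected shrunk graph. The facets containing all the tours that join the parts by a doubled tree are in bijection with the facets of the circuit polytope of the shrunk graph, and the $p$-connectivity inequalities correspond to its degree constraints. Moreover, if all vertices are required and certain edge-connectivity conditions hold, a nontrivial facet of the classical RPP polyhedron gives a facet after its second-traversal coefficients are lowered.

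**Keywords:** Rural Postman Problem, facet, ultrametric, circuit polytope.

## 1 Introduction

In an arc routing problem the service is performed along the links of a network. One of the basic models is the Rural Postman Problem (RPP) of Orloff [12], which asks for a cheapest closed walk containing a given set of required edges. Exact algorithms for it depend on good linear descriptions of the set of tours.

The classical formulation, studied by Corberán and Sanchis [6], has one integer variable for the number of deadheading traversals of each edge. Its facets include the connectivity and K-C inequalities [6], the path-bridge inequalities [10] and the honeycomb inequalities [7]. For the Maximum Benefit Chinese Postman Problem (MBCPP), two binary variables $x_e$ and $y_e$ were used in [3] to record the first and the second traversal of an edge. Corberán, Plana, Sanchis and Segura [4] (see also [5]) applied this device to the RPP. They called the resulting polytope 1-RPP($G$) and gave conditions under which connectivity, parity, $p$-connectivity and K-C inequalities induce facets of it.

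These four families share a feature. On an edge between required vertices, the pair of coefficients of $x_e$ and $y_e$ has the form $(t,-t)$ or $(t,2-t)$, so its sum is 0 or 2. There is a reason to expect this of every facet, up to scaling. Once the edges traversed exactly once are fixed, the doubled edges only have to complete a spanning tree, and the nontrivial facets of the spanning tree polyhedron have 0/1 coefficients [2]. The purpose of this paper is to determine which sums can occur, and to describe the facets that contain all doubled trees.

To our knowledge, neither question has been considered before. The closest statement we know about the form of all the facets of a routing polytope is the tight triangular form of Naddef and Rinaldi [11] for the Traveling Salesman Problem. We use the classical relation between ultrametrics and minimum spanning trees [9]. The cone and the polytope generated by the circuits of a graph were studied by Seymour [13], Coullard and Pulleyblank [8], and Bauer [1].

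In Section 2 we define the polytope and prove that the sums between required vertices form an ultrametric. Section 3 shows that every nonzero rational ultrametric occurs in a suitable instance. Section 4 is devoted to the correspondence with the circuit polytope, and Section 5 to the facets of the classical formulation. Section 6 contains the conclusions.

## 2 The 1-RPP polyhedron

Let $G=(V,E_R\cup E_{NR})$ be a graph without loops in which each required edge (in $E_R$) has a parallel non-required edge (in $E_{NR}$). The set $V_R$ of *required vertices* consists of the depot and the endpoints of the required edges. The connected components of $(V_R,E_R)$ are the *R-components*. We write $(S:S')$ for the set of edges between $S$ and $S'$, $\delta(S)=(S:V\setminus S)$, and $E_{NR}(S)$ for the set of non-required edges inside $S$. The incidence vector of an edge set $A$ is $\chi^A$.

The variables of the required edges are fixed to one in [4], and we omit them. A *tour* is a vector $(x,y)\in\{0,1\}^{2|E_{NR}|}$ with $x\ge y$ such that the graph formed by the depot, the required edges and $x_e+y_e$ copies of each $e\in E_{NR}$ is even and connected. The polytope 1-RPP($G$) is the convex hull of the tours.

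Put $z=x-y$. A non-required edge is *single* if $z_e=1$, *doubled* if $y_e=1$, and *used* in either case. A $T$-join is an edge set whose odd-degree vertices are exactly those in $T$. The evenness condition says that the single edges form a $T$-join, where $T$ is the set of vertices of odd degree in $E_R$.

An inequality $ax+by\ge\alpha$ can be written as

$$az+dy\ge\alpha,\qquad d=a+b. \tag{1}$$

We call $d_e$ the *sum* of edge $e$. A tour is *tight* if it satisfies (1) with equality. The inequalities $y_e\ge0$ and $x_e\le1$ are the *bounds*.

Given a graph $(S,A)$ and a set $T\subseteq S$ of even size, a *completion* is a binary vector $(x,y)$ on $A$, with $x\ge y$, whose single edges form a $T$-join and whose used edges connect $S$. A graph with one vertex is regarded as 3-edge connected. The next result adapts the dimension argument of [4].

**Theorem 1** *If $(S,A)$ is 3-edge connected, the completions affinely span $\mathbb R^{2|A|}$. For each $g\in A$, those with $x_g=1$ affinely span the hyperplane $x_g=1$.*

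**Proof:** Suppose that $az+dy=\alpha$ holds for all the completions with $x_g=1$. After subtracting a multiple of $z_g+y_g=1$, we may assume $d_g=0$.

For $e\ne g$, the graph $(S,A\setminus\{e\})$ is connected. Take a $T$-join in it and double its other edges. This is a completion with $x_g=1$, and it remains one when $e$ is doubled. Hence $d_e=0$.

Every $T$-join becomes a completion with $x_g=1$ when all the other edges are doubled, so $a(J)=\alpha$ for all $T$-joins $J$. Fix one such $J$, and obtain $\bar a$ from $a$ by changing the signs on $J$. Comparing $J$ with $J\triangle C$ gives $\bar a(C)=0$ for every edge set $C$ with even degrees. The endpoints of any edge $e$ are joined by two edge-disjoint paths $Q_1,Q_2$ that avoid $e$. The equations for $Q_1\cup\{e\}$, $Q_2\cup\{e\}$ and $Q_1\cup Q_2$ give $\bar a_e=0$.

This proves the second assertion. The first follows because the construction above, with $e=g$, gives a completion with $x_g=0$. □

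From now on we assume that **$(V,E_{NR})$ is 3-edge connected**. By Theorem 1, 1-RPP($G$) is then full-dimensional.

**Note 1** By linear programming duality, a nonzero valid inequality that has a tight tour is a positive combination of facet-inducing inequalities. Each of them is tight at every tour at which the original inequality is tight.

An *ultrametric* on a finite set is a symmetric function $u\ge0$ with $u(i,i)=0$ and

$$u(i,j)\le\max\{u(i,h),u(h,j)\}\quad\text{for all } h,i,j .$$

Different points may be at distance zero. If $u$ is defined on the R-components and $e$ has both endpoints in $V_R$, then $u_e$ denotes the distance between the components containing these endpoints.

**Theorem 2** *If (1) induces a facet of 1-RPP($G$) that is not induced by a bound, there is an ultrametric $u$ on the R-components such that $d_e=u_e$ for all $e\in E_{NR}(V_R)$.*

**Proof:** Let $e\in E_{NR}(V_R)$. Since the facet is not that of $x_e\le1$, some tight tour does not use $e$. Doubling $e$ gives another tour, so $d_e\ge0$.

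Put $d_f=0$ for the required edges. We claim that every path $Q$ in $G[V_R]$ between the endpoints of $e$ satisfies

$$d_e\le\max_{f\in Q}d_f. \tag{2}$$

Suppose not. Then $d_e>0$ and $e\notin Q$. Since the facet is not that of $y_e\ge0$, some tight tour doubles $e$. Delete the two copies of $e$. If the graph remains connected, we have a tour violating (1). Otherwise it has two components. All the vertices of $Q$ belong to them, so some edge $f\in Q$ joins them. This edge is non-required and unused. Doubling it gives a tour with left-hand side $\alpha-d_e+d_f<\alpha$. This proves (2).

For different $i,j\in V_R$, let $u(i,j)$ be the minimum of $\max_{f\in Q}d_f$ over the paths $Q$ from $i$ to $j$ in $G[V_R]$. If there is no such path, let $u(i,j)$ be a fixed positive number larger than all the sums. This is an ultrametric. It vanishes inside each R-component, and hence defines an ultrametric on the R-components. By (2), $d_e=u_e$. □

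Thus, with $k$ R-components, these sums take at most $k-1$ different positive values. When $k\le2$, they can indeed be scaled to lie in $\{0,2\}$. The restriction to $E_{NR}(V_R)$ is needed, as shown by the facets $(x+y)(\delta(S))\ge2x_f$ of [4], in which $f$ has sum $-2$.

## 3 Ultrametric inequalities

We now show that Theorem 2 cannot be improved. The main step is a network that forces a prescribed ratio between two sums.

**Note 2** Let $1\le m\le n$ be integers. The network $N(m,n)$ has four layers of nodes:

- a source $v^-$;
- nodes $U_{st}$, for integers $s,t\ge0$ with $s\le m$ and $s+t\le n$;
- nodes $A_s$ for $0\le s\le m$, and $B_t$ for $0\le t\le n$;
- a sink $v^+$.

Each link has a set of colours, contained in $\{r,g\}$, and a length. There is one link for each pair in the following table.

| From | To | (colours, length) |
|---|---|---|
| $v^-$ | $U_{st}$ | $(\emptyset,0)$, $(r,s)$, $(rg,s+t)$ |
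| $U_{st}$ | $A_s$ | $(g,0)$ |
| $U_{st}$ | $B_{s+t}$ | $(r,0)$ |
| $U_{st}$ | $B_t$ | $(\emptyset,-s)$ |
| $A_s$ | $v^+$ | $(r,m+n)$, $(\emptyset,m+n-s)$ |
| $B_t$ | $v^+$ | $(g,m+n)$, $(\emptyset,m+n-t)$ |

A *route* is a path of three links from $v^-$ to $v^+$. We add one more route, the *plain route*, with two new inner nodes and three uncoloured links of length zero. Colour $r$ has price $m$ and colour $g$ has price $n$. The *price* of a route is the total price of the colours that appear on it, each counted once. A route is *exact* if its length equals its price. The network has the following two properties.

**(a)** *The length of every route is at least its price.*

After two links, a route reaches $A_s$ either with colour $g$ only and length $0$, or with both colours and length at least $s$. It reaches $B_t$ in one of three states: with no colour and length $-s$, where $s\le m$ and $s+t\le n$; with colour $r$ only and nonnegative length; or with both colours and length $t$. In each case, adding either of the two last links gives a length at least equal to the price.

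**(b)** *Suppose that the links receive new real lengths and the colours new real prices $m',n'$. If new length minus new price has the same value on all the originally exact routes, then $m'/m=n'/n$.*

Let $\xi_s$ be the new length of the coloured link leaving $A_s$ minus that of the uncoloured one. Define $\eta_t$ in the same way at $B_t$. Fix $U_{st}$, and let $\ell_0,\ell_1,\ell_2$ be the new lengths of the three links entering it, numbered in the order of the table.

Each link leaving $U_{st}$ lies on two exact routes with both colours, one ending in the coloured last link and the other in the uncoloured one. Their first links are, respectively, numbers 0 and 1 for the link to $A_s$, numbers 0 and 2 for the coloured link to $B_{s+t}$, and numbers 1 and 2 for the uncoloured link to $B_t$. Comparing the two routes in each pair gives

$$\xi_s=\ell_1-\ell_0,\qquad \eta_{s+t}=\ell_2-\ell_0,\qquad \eta_t=\ell_2-\ell_1 .$$

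Hence

$$\xi_s+\eta_t=\eta_{s+t}. \tag{3}$$

A route can reach $B_0$ in state $(rg,0)$, $B_n$ in state $(r,0)$, and $A_m$ in state $(g,0)$. In these three cases both last links produce exact routes. Therefore $\eta_0=0$, $\eta_n=n'$ and $\xi_m=m'$. Equation (3) with $s=1$ gives $\eta_t=t\xi_1$, and with $(s,t)=(m,0)$ it gives $\xi_m=\eta_m$. Thus $n'=n\xi_1$ and $m'=m\xi_1$.

**Theorem 3** *Let $u$ be a rational ultrametric on $\{1,\dots,k\}$, not identically zero. There is an instance with $V=V_R$, with exactly $k$ R-components and with $(V,E_{NR})$ a complete graph, in which some facet-inducing inequality has $d_e=u_e$ for all $e\in E_{NR}$.*

**Proof:** By scaling, assume that $u$ is integral. Choose a minimum spanning tree $\tau$ for $u$ whose edges of positive weight form a subtree. To obtain one, take a minimum spanning tree on representatives of the classes of points at distance zero, and attach every other point to its representative. As $u$ is an ultrametric, $u(i,j)$ is the largest weight on the path from $i$ to $j$ in $\tau$.

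*The instance.* We build vertex sets $V_1,\dots,V_k$. For each pair of adjacent edges $r=\{h,i\}$ and $g=\{h,j\}$ of $\tau$ with positive weights, named so that $u(r)\le u(g)$, take a separate copy of $N(u(r),u(g))$. Its two colours are identified with these two edges of $\tau$, and its nodes are placed in $V_h$.

Replace each link by a path $v_0v_1v_2v_3v_4$ with three new inner vertices. Put $v_1$ in $V_i$ if the link has colour $r$, and put $v_3$ in $V_j$ if it has colour $g$. All the remaining inner vertices go to $V_h$. Let $E_0$ be the set of edges of all these paths, and $E_1\subseteq E_0$ the set of their first edges. Define $\ell_e$ as the length of the corresponding link for $e\in E_1$, and as zero for every other edge.

Add to each $V_h$ a hub $o_h$ and one further vertex. Join $o_h$ by a required edge to each source and each sink in $V_h$. For every other vertex $v\neq o_h$ now in $V_h$, add a new vertex $v'$ to $V_h$, together with a required triangle $o_hvv'$. The R-components are then $V_1,\dots,V_k$, and each has at least three vertices. The vertices of odd degree in $E_R$ are exactly the sources and sinks. Let the depot be $o_1$, and let $E_{NR}$ contain one edge for each pair of vertices.

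*A valid inequality.* Call a tour *regular* if its single edges consist of exactly one route in each network. For such a tour, let $Z\subseteq\tau$ be the set of colours on these routes. Property (a) gives $\ell z\ge u(Z)$. After the R-components are shrunk, $Z$ and the doubled edges form a connected spanning graph, whose weight is at least $u(\tau)$. Hence regular tours satisfy

$$\ell z+\sum_{e\in E_{NR}}u_ey_e\ge u(\tau). \tag{4}$$

Let $q$ be the number of networks, and put

$$\varphi(z)=(3q+1)\,z(E_{NR}\setminus E_0)+z(E_1)-3q .$$

If a tour has a single edge outside $E_0$, then $\varphi\ge1$. Otherwise, in each network its single edges are a union of whole links containing a path from the source to the sink. They include at least three links, and exactly three only if they form a route. Thus $\varphi=0$ on regular tours and $\varphi\ge1$ on all the others. Adding a sufficiently large multiple of $\varphi$ to the left-hand side of (4) gives a valid inequality whose sums are the numbers $u_e$.

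*The facet.* Decompose this inequality as in Note 1, and let $a'z+d'y\ge\alpha'$ be any of the resulting facet-inducing inequalities. For $f=\{i,j\}\in\tau$, let $e_f$ be the edge $o_io_j$.

Choose an exact route, with colour set $Z$, in one network, and the plain route in all the others. Double the edges $e_f$ with $f\in\tau\setminus Z$. This tour is regular and tight for (4), so it satisfies $a'z+d'y=\alpha'$. Hence property (b) applies to the link lengths given by $a'$ and the prices $d'_{e_r}$, $d'_{e_g}$. Since the positive edges of $\tau$ form a subtree, there is a number $\mu$ such that

$$d'_{e_f}=\mu\,u(f) \tag{5}$$

for all of them.

Consider now the tight tour with only plain routes and with all the edges $e_f$ doubled. Let $e$ join $V_i$ and $V_j$, $i\ne j$, and let $f$ be a heaviest edge on the path from $i$ to $j$ in $\tau$. Doubling $e$ instead of $e_f$ gives another tight tour, so $d'_e=d'_{e_f}$. If $f\in\tau$ has weight zero, we can also double a second edge between its two components while keeping $e_f$. This shows that (5) holds for such edges too. Therefore $d'_e=\mu u_e$ for all the edges between different R-components.

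The vectors $d'$ have $u$ as a positive combination, so $\mu>0$ for at least one of the facets. Scale that inequality so that $\mu=1$. It has more than one positive sum, and hence it is not a bound. By Theorem 2, its sums vanish inside the R-components. □

In particular, three R-components suffice for a facet to have two positive sums in any prescribed rational ratio. The bound of $k-1$ different positive sums is attained by taking $u(i,j)=\max\{i,j\}$ for $i\ne j$.

## 4 Circuit inequalities

In this section $V_R$ need not be equal to $V$. We use the setting of the $p$-connectivity inequalities of [3] and [4].

Let $\{S_0,\dots,S_p\}$, $p\ge1$, be a partition of $V$ with no required edge between different parts. Let $\mathcal R$ be the set of indices of the parts that meet $V_R$, and $\mathcal N$ the set of the other indices. For each $i\in\mathcal N$, an edge $e_i\in E_{NR}(S_i)$ is given. Let $D$ be the set of edges between different parts, and $\hat G$ the graph with edge set $D$ obtained by shrinking each part to a node.

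A *circuit* of $\hat G$ is the edge set of a simple cycle, including a pair of parallel edges. We call $\hat G$ *2-connected* if every two of its edges lie on a common circuit. Its *circuit polytope*, in which we include the origin, is

$$\mathrm{Circ}(\hat G)=\mathrm{conv}\big(\{0\}\cup\{\chi^C: C\text{ is a circuit of }\hat G\}\big)\subseteq\mathbb R^D .$$

With an inequality $c\zeta\le\lambda$ on $\mathbb R^D$ we associate the *circuit inequality*

$$\sum_{e\in D}\big((\lambda-c_e)x_e+c_ey_e\big)\ \ge\ \lambda\Big(\sum_{i\in\mathcal N}x_{e_i}+|\mathcal R|-1\Big). \tag{6}$$

A *doubled tree tour* is a tour in which no edge of $D$ is single, the doubled edges of $D$ form a tree on the visited parts, and $e_i$ is used whenever $S_i$ is visited, for $i\in\mathcal N$.

**Theorem 4** *Suppose that all the graphs $(S_i,E_{NR}(S_i))$ are 3-edge connected and that $\hat G$ is 2-connected. Then (6) induces a facet of 1-RPP($G$) if and only if $c\zeta\le\lambda$ induces a facet of $\mathrm{Circ}(\hat G)$. This gives a bijection between the facets of $\mathrm{Circ}(\hat G)$ and the facets of 1-RPP($G$) that contain all the doubled tree tours.*

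**Proof:** Define

$$\sigma=x(D)-\sum_{i\in\mathcal N}x_{e_i}-|\mathcal R|+1,\qquad \pi(x,y)=(\sigma,z_D),$$

where $z_D$ is the restriction of $z$ to $D$. The affine map $\pi$ is onto $\mathbb R^{1+|D|}$, and (6) reads $\lambda\sigma-cz_D\ge0$. Let $\mathcal K$ be the cone generated by $(1,0)$ and the vectors $(1,\chi^C)$, for all the circuits $C$ of $\hat G$.

*Every tour is mapped into $\mathcal K$.* Suppose that a tour visits $\omega$ parts. Its used edges in $D$ form a connected graph on these parts, with cycle space of dimension $\nu=x(D)-\omega+1$. Since $\omega\ge|\mathcal R|+\sum_{i\in\mathcal N}x_{e_i}$, we have $\sigma\ge\nu$.

No required edge joins different parts, so the single edges of $D$ have even degree at each node of $\hat G$. They decompose into edge-disjoint circuits $C_1,\dots,C_\kappa$. These are independent in the cycle space, so $\kappa\le\nu\le\sigma$, and

$$\pi(x,y)=\sum_{j=1}^{\kappa}(1,\chi^{C_j})+(\sigma-\kappa)(1,0)\in\mathcal K .$$

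The same argument shows that the tours mapped to the origin are exactly the doubled tree tours.

*Every generator of $\mathcal K$ is the image of a tour.* Extend a circuit $C$ to a connected spanning subgraph of $\hat G$ with $p+1$ edges. Make the edges of $C$ single and double the others. In each part, choose a completion that corrects the parities, with $x_{e_i}=1$ if $i\in\mathcal N$. The resulting tour has image $(1,\chi^C)$. If we double all the $p+1$ edges instead, we obtain $(1,0)$.

*The doubled tree tours affinely span $\pi^{-1}(0)$.* Consider first those formed by a doubled spanning tree of $\hat G$ and a completion in each part, with $x_{e_i}=1$ for $i\in\mathcal N$. These choices are independent of one another. By Theorem 1, the completions contribute dimension $2|E_{NR}\setminus D|-|\mathcal N|$. Any two edges of $\hat G$ lie on a circuit, so some spanning tree contains one of them and can exchange it for the other. Hence the trees contribute dimension $|D|-1$.

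For each $i\in\mathcal N$, the graph $\hat G$ remains connected when node $S_i$ is deleted. There is therefore a doubled tree tour with $x_{e_i}=0$ and $x_{e_j}=1$ for all the other $j\in\mathcal N$. These tours add $|\mathcal N|$ to the dimension. The total is $2|E_{NR}|-|D|-1$, which is the dimension of $\pi^{-1}(0)$.

It follows that the affine functions vanishing on all the doubled tree tours are exactly the functions $\lambda\sigma-cz_D$, with $(c,\lambda)$ uniquely determined. By the first two steps, such a function is nonnegative on 1-RPP($G$) if and only if $\lambda\ge0$ and $c(C)\le\lambda$ for every circuit $C$. This says that $c\zeta\le\lambda$ is valid for $\mathrm{Circ}(\hat G)$.

We have thus a linear isomorphism from the cone of valid inequalities of $\mathrm{Circ}(\hat G)$ onto a face of the cone of valid inequalities of 1-RPP($G$), namely the face of those that are tight at all the doubled tree tours. The polytope $\mathrm{Circ}(\hat G)$ is full-dimensional, because $\mathcal K$ contains the full-dimensional set $\pi(\text{1-RPP}(G))$. The facets of a full-dimensional polytope correspond to the extreme rays of its cone of valid inequalities, and the result follows. □

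**Note 3** The degree constraint $\zeta(\delta(S_0))\le2$ gives

$$(x+y)(\delta(S_0))+2\sum_{1\le i<j\le p}x(S_i:S_j)\ \ge\ 2\sum_{i\in\mathcal N}x_{e_i}+2(|\mathcal R|-1),$$

which is the $p$-connectivity inequality. Every facet with $\lambda>0$ can be scaled to $\lambda=2$, and then all the edges of $D$ have sum 2.

Seymour [13] proved that the cone generated by the circuits is described by $\zeta\ge0$ and $\zeta_e\le\zeta(B\setminus\{e\})$, for all cuts $B$ and all $e\in B$. Hence the facets with $\lambda=0$ are inequalities $x_e\ge y_e$ or parity inequalities of [4] with $|F|=1$.

The proof of Theorem 4 allows $E_R=\emptyset$, so the theorem also holds for the MBCPP polytope.

**Note 4** The Hamiltonian circuits of $\hat G$, if there are any, span the face $\zeta(D)=p+1$ of $\mathrm{Circ}(\hat G)$. Each facet of that face is its intersection with a facet of $\mathrm{Circ}(\hat G)$. Thus, under the hypotheses of Theorem 4, different facets of the traveling salesman polytope of $\hat G$ give different facets (6).

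For an explicit example of (6), let $\hat G$ be a simple complete graph with its nodes partitioned into $\{s\},\{t\},X,Y$, where $|X|,|Y|\ge2$. Consider the disjoint cycle elimination inequality (see [1])

$$\zeta(\delta(s))+\zeta(\delta(t))-\zeta(\delta(X\cup\{s\}))\le2 .$$

It is valid because a circuit through both $s$ and $t$ crosses the last cut at least twice.

To see that it induces a facet, suppose that $c'(C)=2$ on all its tight circuits. For $i,j\in X$, the circuits $(s,t,i)$, $(s,i,j,t)$ and $(s,i,j)$ give $c'_{ij}=0$, $c'_{si}=1$ and $c'_{ti}=1-c'_{st}$. The same holds in $Y$ with $s$ and $t$ exchanged. For $i\in X$ and $h\in Y$, the circuits $(s,i,t,h)$ and $(s,i,h,t)$ then give $c'_{st}=1$ and $c'_{ih}=-1$. So $c'$ is unique, and the tight circuits span $\mathbb R^D$. The corresponding facet of 1-RPP($G$) has coefficient pairs $(1,1)$, $(2,0)$ and $(3,-1)$ on $D$.

## 5 Classical inequalities

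In this section we assume $V=V_R$. A *classical tour* is a vector $w\in\mathbb Z_+^{E_{NR}}$ that, together with $E_R$, forms an even connected graph on $V$. The convex hull RPP($G$) of the classical tours is a full-dimensional polyhedron [6].

Any inequality $cw\ge\gamma$ valid for RPP($G$) gives the valid inequality $c(x+y)\ge\gamma$ for 1-RPP($G$). When the R-components are pairwise adjacent, only one family can induce facets in this form.

**Theorem 5** *Suppose that $V=V_R$ and that every two R-components are joined by an edge. If $c(x+y)\ge\gamma$ induces a facet of 1-RPP($G$), it is a positive multiple of a connectivity inequality $(x+y)(\delta(S))\ge2$, where $S$ is a union of R-components.*

**Proof:** The inequality is not a bound, so by Theorem 2 we have $2c_e=u_e$ for a nonzero ultrametric $u$. Let $0=t_0<t_1<\dots<t_h$ be the values of $u$. For $j<h$, let $\mathcal P_j$ be the partition of $V$ obtained by merging the R-components at distance at most $t_j$. Then

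$$c=\frac14\sum_{j<h}(t_{j+1}-t_j)\sum_{S\in\mathcal P_j}\chi^{\delta(S)}. \tag{7}$$

The partitions are nested, so the R-components can be arranged in a cyclic order in which every set $S$ in (7) is an interval. Join consecutive components by one edge, using an edge twice if there are only two components. Correct the parities inside each component with the non-required copies of its required edges. This tour crosses each cut in (7) exactly twice.

Every tour crosses each of these cuts at least twice. Hence every tour minimizing $c(x+y)$ crosses each of them exactly twice. The facet is therefore contained in the proper face induced by a connectivity inequality, and the two coincide. □

Nevertheless, the first-traversal coefficients of a classical facet can be kept. Let $cw\ge\gamma$, with $\gamma>0$, induce a facet of RPP($G$). Then $c\ge0$, since two copies of any edge can be added to a classical tour. The *parts* of the inequality are the vertex sets $S_0,\dots,S_K$ of the connected components of $(V,\{e\in E_{NR}:c_e=0\})$. A *bundle* is a nonempty set $(S_i:S_j)\cap E_{NR}$ with $i\ne j$.

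Each edge $e$ is used by some tight classical tour, because the facet is not $w_e\ge0$. Replacing one copy of $e$ by a path shows that $c_e\le c(Q)$ for every non-required path $Q$ between its endpoints. Consequently, $c$ is zero inside the parts, and is a positive constant on each bundle.

**Theorem 6** *Let $V=V_R$ and let $cw\ge\gamma$, with $\gamma>0$, induce a facet of RPP($G$). Suppose that all the graphs $(S_i,E_{NR}(S_i))$ are 3-edge connected and that every bundle has at least three edges. Then there is a vector $b\le c$ such that $cx+by\ge\gamma$ induces a facet of 1-RPP($G$).*

**Proof:** In a tight classical tour, an edge used three or more times has $c_e=0$, because two of its copies can be deleted. Repeating such deletions gives a tour that is tight for $c(x+y)\ge\gamma$. Decompose this inequality as in Note 1, and let $a'z+d'y\ge\alpha'$ be any of the resulting facet-inducing inequalities.

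In a tour with $c(x+y)=\gamma$, the variables inside a part can be replaced by any completion with the same odd vertices, and the equality is preserved. By Theorem 1, $a'$ and $d'$ vanish inside the parts.

Suppose that such a tour doubles an edge $e$ of a bundle $B$. We may assume that it uses a completion in each part. It uses no other edge of $B$, since otherwise deleting both copies of $e$ would violate $c(x+y)\ge\gamma$. We can replace these two copies by one copy of each of any two different edges $f,g\in B$, and then choose new completions. Hence $a'_f+a'_g=d'_e$ for all such pairs. As $|B|\ge3$, we obtain $d'_e=2a'_e$.

It follows that $a'(x+y)=\alpha'$ on all the tours with $c(x+y)=\gamma$. Since $a'$ vanishes inside the parts, $a'w=\alpha'$ on all the tight classical tours. These span a facet of RPP($G$), so $(a',\alpha')=\mu(c,\gamma)$ for some $\mu$. At least one inequality of the decomposition has $\mu>0$. After scaling, it has the form $cx+by\ge\gamma$. It is not a bound, because $\gamma>0$.

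It remains to show that $d=c+b$ satisfies $d\le2c$. This is clear when $d_e\le0$. If $d_e>0$, then $e$ lies in a bundle. Take a tour on the new facet that doubles $e$ and uses a completion in each part. As before, it uses no other edge of the bundle. Replacing one copy of $e$ by another edge of the bundle, and choosing new completions, changes the left-hand side by $2c_e-d_e$. By validity, this number is nonnegative. □

Theorem 6 applies, in particular, to the path-bridge and honeycomb facets of RPP($G$) whenever their parts and bundles satisfy its hypotheses. It does not give a formula for $b$. The following rule gives an explicit strengthening, although we do not claim that it always produces a facet.

**Note 5** Let (1) be valid, with $d\ge0$, and put $d_f=0$ on the required edges. Let $\bar d_e$ be the minimum of $\max_{f\in Q}d_f$ over the paths $Q$ between the endpoints of $e$. Then $\bar d\le d$, and $az+\bar dy\ge\alpha$ is also valid.

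Indeed, for a fixed set $J$ of single edges, the least value of $dy$ is the weight of a minimum spanning tree after $E_R\cup J$ is contracted. For every $t\ge0$, the edges with $d_e\le t$ and those with $\bar d_e\le t$ define the same connected components. By Kruskal's algorithm, this least value is the same for $d$ and $\bar d$.

For example, take a classical K-C inequality whose sets $S_i$ are connected and whose consecutive sets are adjacent. Its coefficients are $K-2$ on $(S_0:S_K)$ and $|i-j|$ on the other sets $(S_i:S_j)$. The rule changes the coefficients of $y$ to $-(K-2)$ and $2-|i-j|$, respectively. This is the K-C inequality of [4] in which $F$ consists of required edges only.

## 6 Conclusions

We have determined the possible sums of the first- and second-traversal coefficients on edges between required vertices. In every facet of 1-RPP($G$) other than a bound they form an ultrametric on the R-components, and every nonzero rational ultrametric is attained in some instance with the same number of components. The pattern of the known families, with a single positive sum, is therefore forced with two R-components and can fail with three.

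Under the connectivity hypotheses of Theorems 4 and 6, the $p$-connectivity inequalities belong to a complete copy of the facets of a circuit polytope, and every classical facet with positive right-hand side has a counterpart in the binary formulation. It remains open which ultrametrics occur in a given graph, and which sums are possible on edges with an endpoint outside $V_R$.
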